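\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\var}{\operatorname{var}\sigma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Equal Surrounding by Attraction and Repulsion Alone, Just Above the Collapse Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu et al.\ surround a stationary target by adding linear attraction to an inter-vessel repulsion. To space the vessels evenly on a circle, they use a second law that is told the radius and the angular spacing. It is asked here whether the first kind of law can do the job of the second. The repulsion gain at distance $d$ is taken proportional to $(1-d^2/(m\mu^2))_+^m$, and the ratio $\lambda$ of repulsion to attraction is restricted to an interval $(1,\lambda_0)$ just above the collapse threshold. The constant $\lambda_0$ is not computed, but it is independent of the integer $m$ and of the number $N\ge3$ of vessels. In this range, almost every trajectory converges to a circle around the target. The limit is almost always a regular polygon if and only if $N\le 2m+3$. For the original law, $m=1$, this holds on the explicit interval $1<\lambda<4N/(3N-6)$. For the Gaussian limit $m=\infty$, which is the Gazi--Passino swarm, the regular polygon is the only local minimizer of the energy for every $N\ge3$ and $1<\lambda<\lambda_0$.
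\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, unmanned surface vessels, surrounding control, almost global convergence, ring formation.
\end{IEEEkeywords}

\section{Introduction}

A team of unmanned surface vessels (USVs) that guards a target should keep its distance and leave no wide opening. Two protocols for this task were given in \cite{liu}. The first adds attraction to the target and repulsion between vessels. It was proved to bring the centroid of the team to the target, with no conclusion on the shape. The second works in polar coordinates and aims at a regular polygon, whose radius and angular spacing are written into the controller. Attraction and repulsion also underlie the label-free fencing protocols in \cite{chen,hu}, which guarantee enclosure and collision avoidance without determining the final shape.

The shapes produced by such forces have been studied for swarms. For linear attraction and Gaussian repulsion, it was shown in \cite{gazi} that the agents gather in a ball and come to rest. Linear stability and bifurcations of rings were analyzed in \cite{kol,ber}. For a continuum of agents with power-law forces, circles were proved to minimize the energy in \cite{dlm,frank}. The closest of these results is \cite[Theorem~1.1]{dlm}: the centered planar probability measures minimizing the energy of $|x|^4/4-|x|^2/2$ are those on the circle of radius $1/\sqrt3$ with isotropic second moments. These proofs use convexity in the measure, which does not exclude other local minimizers among configurations of $N$ equal agents.

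For finitely many agents, the relevant results are as follows. On a given circle, the regular polygon is a global minimizer of a large class of energies \cite{ck}, and it was stabilized locally in \cite{sep} by penalizing the first $\lfloor N/2\rfloor$ harmonics. The frame potential, which on the circle is the second harmonic, has no spurious local minimizers \cite{bf}. Quartic energies of pairwise distances have none if the desired distances can be realized in a lower dimension \cite{yan}. The quartic energy met below asks for $N$ mutually equidistant points in the plane, so that result does not apply. Almost global planar formation control is possible with labeled agents and a prescribed geometry, see, e.g., \cite{zhao}.

This paper asks whether the second protocol of \cite{liu} is needed: can attraction and repulsion select both the circle and the even spacing? For gains in an explicit window, the first protocol is shown to find a circle from almost every initial state, and to space the vessels evenly from almost every initial state exactly when $N\le5$. If its repulsion gain is raised to the power $m$, the threshold becomes $N\le2m+3$, in a smaller window that depends on neither $m$ nor $N$. In that window the Gaussian gain works for all $N\ge3$. We know of no earlier proof that one isotropic pair potential assembles every number of identical planar agents into a regular polygon from almost every initial state.

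The main tool is the vector field that moves the zeros of a polynomial under a heat flow. On a circle it is the drift of Dyson's circular Brownian motion \cite{dyson,tao}. It is used here off the circle, as a direction along which the energy decreases.

\section{Modeling}\label{sec:model}

There are $N\ge3$ vessels and a stationary target $x_o\in\mathbb R^2$. Following \cite{liu}, vessel $i$ has position $y_i$, heading $\psi_i$, surge, sway and yaw velocities $w_i,v_i,r_i$, and input $\tau_i\in\mathbb R^2$, with
\begin{equation}\label{vessel}
\begin{aligned}
\dot y_i&=S(\psi_i)[w_i,v_i]\tp,\qquad \dot\psi_i=r_i,\\
\dot w_i&=k_1w_i+k_2v_ir_i+k_3\tau_{i,1},\\
\dot r_i&=k_4r_i+k_5\tau_{i,2},\qquad \dot v_i=k_6v_i+k_7w_ir_i .
\end{aligned}
\end{equation}
Here $S(\psi)$ is the rotation by $\psi$, $k_3k_5\neq0$ and $k_6<0$.

The collective design uses the kinematic model
\begin{equation}\label{kin}
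\dot x_i=u_i^r+e_i(t)
\end{equation}
for a reference point $x_i$ of each vessel. The error $e$ is called \emph{admissible} if it is a given continuous function of time that decays exponentially. Section~\ref{sec:reg} reduces (\ref{vessel}) to this form.

With $x_{ij}=x_i-x_j$ and $\gamma_1,\gamma_2,\mu>0$, the protocol is
\begin{equation}\label{law}
u_i^r=\gamma_1\mu^2\sum_{j}\phi_m\big(|x_{ij}|^2/\mu^2\big)x_{ij}+\gamma_2(x_o-x_i),
\end{equation}
where
\[
\phi_m(s)=(1-s/m)_+^m\quad(m=1,2,\dots),\qquad \phi_\infty(s)=\exp(-s).
\]
The case $m=1$ is exactly the first protocol of \cite{liu}. Put
\[
\lambda=N\gamma_1\mu^2/\gamma_2,\qquad \varepsilon=(1-1/\lambda)/3 .
\]
We assume $\lambda>1$, since the team otherwise collapses onto the target (Remark~\ref{rem:collapse}).

\section{Problem Formulation and Analysis Framework}

Identify $\mathbb R^2$ with $\mathbb C$, let $a\cdot b=\re(\bar ab)$, and write $\av f=\frac1N\sum_if_i$.

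\begin{definition}
A configuration is a \emph{ring of order $L$} with center $x_o$ and radius $\rho>0$ if $|x_i-x_o|=\rho$ for all $i$ and $\av{(x-x_o)^l}=0$ for $1\le l\le L$. Vessels may coincide.
\end{definition}

\begin{definition}
The target is \emph{almost globally equally surrounded} if, for every admissible $e$ and Lebesgue almost every $x(0)$, $x(t)$ converges to a regular $N$-gon centered at $x_o$.
\end{definition}

The centroid satisfies $\frac d{dt}\av x=\gamma_2(x_o-\av x)+\av e$, so it tends to $x_o$ exponentially. The shape is described by
\[
z_i=\frac{x_i-\av x}{\mu\sqrt\varepsilon},\qquad z_{ij}=z_i-z_j,\qquad s_{ij}=|z_{ij}|^2 .
\]
On the space $\av z=0$, after a constant rescaling of time,
\begin{equation}\label{grad}
\dot z=-\nabla E(z)+f(t),\qquad E=\frac1{N^2}\sum_{i,j}W(s_{ij}),
\end{equation}
where $f$ is admissible, $W(0)=0$ and
\[
W'(s)=\big(1/\lambda-\phi_m(\varepsilon s)\big)/\varepsilon .
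\]
The energy $E$ is coercive on this space because $\phi_m$ is integrable. For $\varepsilon s<1$,
\begin{equation}\label{series}
\begin{aligned}
W(s)&=-3s+\sum_{n\ge2}(-1)^na_ns^n,\\
a_n&=\frac{\varepsilon^{n-2}}{n!}\prod_{j=1}^{n-2}\Big(1-\frac jm\Big)_+ .
\end{aligned}
\end{equation}
Thus $a_n>0$ exactly when $n\le m+1$, and
\begin{equation}\label{ratio}
a_2=1/2,\qquad 0\le a_{n+1}\le\varepsilon a_n/(n+1).
\end{equation}

An \emph{equilibrium} is a centered $z$ with $\nabla E(z)=0$. It is a \emph{second-order equilibrium} if also $\nabla^2E(z)\succeq0$. Let
\[
L=\min\{m+1,N-1\},\qquad d_j=2\sin(\pi j/N),
\]
and let $\rho_o>0$ solve
\begin{equation}\label{radius}
\sum_{j=1}^{N-1}\big[\lambda\phi_m(\rho_o^2d_j^2/\mu^2)-1\big]d_j^2=0 .
\end{equation}
The left side is positive at zero, nonincreasing, eventually negative, and strictly decreasing at a root. Hence $\rho_o$ exists and is unique. The objective is to establish the following properties, in which radii are measured in the original units.

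\begin{itemize}
\item[(P1)] The second-order equilibria are exactly the rings of order $L$ and radius $\rho_o$. All of them minimize $E$ globally.
\item[(P2)] For every admissible $e$, every solution of (\ref{kin}), (\ref{law}) converges. For almost every $x(0)$ the limit is such a ring, centered at $x_o$.
\item[(P3)] If $N\le2m+3$, these rings are regular polygons and convergence to them is exponential. If $N\ge2m+4$ and $e=0$, then for every $\eta>0$ there is a nonempty open set of initial states whose limits have two vessels within distance $\eta$.
\end{itemize}

Under (P1)--(P3), the target is almost globally equally surrounded if and only if $N\le2m+3$. Two ranges of gains are treated.

\textbf{Case A:} $m=1$ and $1<\lambda<4N/(3N-6)$.

\textbf{Case B:} $m$ is arbitrary and $\varepsilon>0$ is below a sufficiently small absolute constant.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $N$, $m$, $n$ or $\varepsilon$. The value of $C$ may change from line to line.

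\section{Collective Control Analysis}

\subsection{Convergence to Second-Order Equilibria}

We first show that the cutoff in $\phi_m$ is inactive at equilibrium.

\begin{lemma}\label{lem:size}
In both cases every equilibrium satisfies $\varepsilon s_{ij}<1$ for all $i,j$, so $E$ is analytic near it. In Case B, $s_{ij}\le36$.
\end{lemma}

\begin{IEEEproof}
Put $\xi=\sqrt\varepsilon z$. The equilibrium equations read
\[
\xi_i/\lambda=\frac1N\sum_l\phi_m(|\xi_{il}|^2)\xi_{il}.
\]
Let $\Delta=|\xi_{ij}|$ be the diameter, which we may assume positive, and let $t_l=\xi_{il}\cdot\xi_{ij}/\Delta\in[0,\Delta]$. Subtract the equations for $i$ and $j$ and project on $\xi_{ij}/\Delta$. As $\phi_m$ is nonincreasing,
\begin{equation}\label{diam}
\frac\Delta\lambda\le\frac1N\sum_l\Big[t_l\phi_m(t_l^2)+(\Delta-t_l)\phi_m\big((\Delta-t_l)^2\big)\Big].
\end{equation}

Suppose $m=1$ and $\Delta\ge1$. The terms $l=i,j$ vanish. If $t_l$ and $\Delta-t_l$ are both at most $1$, the bracket is $\Delta-t_l^3-(\Delta-t_l)^3\le3\Delta/4$. Otherwise it is at most $\max_{t\ge0}t(1-t^2)<1/2$. Hence $1/\lambda\le3(N-2)/(4N)$, which Case A excludes.

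For general $m$, one of $t_l$, $\Delta-t_l$ is at least $\Delta/2$, and $\phi_m\le\phi_\infty$. So (\ref{diam}) gives
\begin{equation}\label{diam2}
2/\lambda-1\le\exp(-\Delta^2/4).
\end{equation}
For $\varepsilon<1/36$ the left side is $1-6\varepsilon\ge\exp(-9\varepsilon)$. Therefore $\Delta^2\le36\varepsilon<1$.
\end{IEEEproof}

The next lemma combines two standard arguments, cf.\ \cite{chill,lee}. It uses the \L ojasiewicz inequality: near a critical point $z^*$ of an analytic function $E$, one has $|E-E(z^*)|^\vartheta\le K\|\nabla E\|$ for some $K$ and $\vartheta\in[1/2,1)$.

\begin{lemma}\label{lem:conv}
In both cases, every solution of (\ref{grad}) converges to an equilibrium, exponentially if $\vartheta=1/2$ is valid there. For each admissible $f$ and almost every $z(0)$, the limit is a second-order equilibrium.
\end{lemma}

\begin{IEEEproof}
Let $\|f(t)\|\le b(t):=M\exp(-\alpha t)$ with $M,\alpha>0$. Put $V=E+b^2/(2\alpha)$ and $G=\|\nabla E\|+b\ge\|\dot z\|$. Then
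\[
\dot V\le-(\|\nabla E\|^2+b^2)/2\le-G^2/4 .
\]
So $z$ is bounded, $V$ decreases strictly to a limit $V_\infty$, and $\nabla E\to0$ by Barbalat's lemma. The limit set is a compact set of equilibria of energy $V_\infty$. A finite cover of it gives $(V-V_\infty)^\vartheta\le K'G$ for large $t$, with some $K'$ and $\vartheta\in[1/2,1)$. Hence
\[
-\frac d{dt}(V-V_\infty)^{1-\vartheta}\ge\frac{1-\vartheta}{4K'}\|\dot z\| ,
\]
and the trajectory has finite length. If $\vartheta=1/2$, then $V-V_\infty$ decays exponentially, and so does the remaining length.

Now let the Hessian $\mathcal H$ at an equilibrium have negative eigenvalues, the largest of them being $-a$. Take an open ball around this equilibrium on which $\|\nabla^2E-\mathcal H\|\le a/4$. Let $\xi$ be the difference of two solutions that stay in the ball for $t\ge t_0$. Write $\xi=\xi_-+\xi_+$ along the negative and nonnegative eigenspaces of $\mathcal H$, and put $J=\|\xi_-\|^2-\|\xi_+\|^2$. The input $f$ cancels in $\dot\xi$, so whenever $J\ge0$,
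\[
\dot J\ge2a\|\xi_-\|^2-\tfrac a2\|\xi\|^2\ge aJ .
\]
Boundedness forces $J(t_0)\le0$. The states of all such solutions at time $t_0$ thus lie on a Lipschitz graph over a proper subspace, a null set. The map $z(0)\mapsto z(t_0)$ has a locally Lipschitz inverse, so their initial states form a null set too. Countably many balls and integer times $t_0$ account for all limits that are not second-order equilibria.
\end{IEEEproof}

\begin{remark}\label{rem:collapse}
For $\lambda\le1$, define $z$ and $E$ with $\varepsilon=1$. Inequality (\ref{diam2}) then rules out $\Delta>0$, and the first half of the last proof shows that all vessels converge to the target itself.
\end{remark}

\subsection{Two Tests for Second-Order Equilibria}

For centered $z$, denote
\[
\sigma_i=|z_i|^2,\quad T=\av\sigma,\quad B=3-2T,\quad p_l=\av{z^l},
\]
and let $\var=\av{(\sigma-T)^2}$ and $P_n=\max_{1\le l\le n}|p_l|$. Note that $p_1=0$. With $F_n=N^{-2}\sum_{i,j}s_{ij}^n$, (\ref{series}) becomes
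\begin{equation}\label{split}
\begin{aligned}
E&=E_0+\sum_{n\ge3}(-1)^na_nF_n,\\
E_0&=\tfrac12F_2-3F_1=\av{\sigma^2}+2T^2-6T+|p_2|^2 .
\end{aligned}
\end{equation}
In Case A, $E=E_0$ near every equilibrium. For $\zeta\in\mathbb R^2$, let
\begin{align*}
g(\zeta)&=\frac1N\sum_jW'(|\zeta-z_j|^2)(\zeta-z_j),\\
A(\zeta)&=W'(|\zeta|^2)I+2W''(|\zeta|^2)\zeta\zeta\tp .
\end{align*}
The Jacobian of $g$ is $H(\zeta)=\frac1N\sum_jA(\zeta-z_j)$, and
\begin{equation}\label{hess}
\begin{aligned}
\nabla_iE&=\frac4Ng(z_i),\\
\nabla^2E[\xi,\xi]&=\frac4{N^2}\sum_{i<j}\xi_{ij}\tp A(z_{ij})\xi_{ij}.
\end{aligned}
\end{equation}
By translation invariance, $\xi$ need not be centered. The contribution of $E_0$ to $g$ is
\begin{equation}\label{g0}
g_0(\zeta)=(|\zeta|^2-B)\zeta+p_2\bar\zeta-\av{\sigma z}.
\end{equation}
On the convex hull of an equilibrium, $g-g_0$ and its Jacobian are zero in Case A and $O(\varepsilon)$ in Case B.

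The first test turns one pair of vessels about its midpoint.

\begin{lemma}\label{lem:pair}
At a second-order equilibrium, for all $i\ne j$,
\begin{equation}\label{pair}
4(\sigma_i+\sigma_j-B)\ge(1-2/N)s_{ij}-C\varepsilon,
\end{equation}
where the term $C\varepsilon$ is absent in Case A. If $z_i=z_j$, then $H(z_i)\succeq0$.
\end{lemma}

\begin{IEEEproof}
Taking $\xi_i=-\xi_j$ and all other components zero in (\ref{hess}) gives
\begin{equation}\label{pairH}
H(z_i)+H(z_j)+\tfrac2N\big(A(z_{ij})-A(0)\big)\succeq0 .
\end{equation}
Let $H_0$ be the Jacobian of $g_0$ and $K=H_0(z_i)+H_0(z_j)$. By (\ref{g0}), $\operatorname{tr}K=4(\sigma_i+\sigma_j-B)$. If $z_i=z_j$, both claims follow from (\ref{pairH}) and its trace.

Otherwise write $z_{ij}=d\,u$ with $d>0$ and $|u|=1$. The function $q(t)=u\cdot g_0(z_j+tu)$ is a monic cubic, so
\[
u\tp Ku=q'(0)+q'(d)=d^2+2\big(q(d)-q(0)\big)/d .
\]
The last quotient is $O(\varepsilon)$, because $g(z_i)=g(z_j)=0$ and $g-g_0$ has Lipschitz constant $O(\varepsilon)$. For a unit vector $u_\perp$ orthogonal to $u$, it follows that
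\[
u_\perp\tp Ku_\perp=4(\sigma_i+\sigma_j-B)-s_{ij}+O(\varepsilon).
\]
Also $u_\perp\tp(A(z_{ij})-A(0))u_\perp=s_{ij}+O(\varepsilon)$. Substitution in (\ref{pairH}) gives (\ref{pair}). In Case A all error terms vanish.
\end{IEEEproof}

The second test moves all vessels. For distinct $z_i$, put
\[
Y_i=-\frac1N\sum_{j\ne i}\frac{z_i+z_j}{z_i-z_j},\qquad X_i=z_iY_i,
\]
and let $\D$ be the derivative along $X$. By symmetry, $Y$ vanishes at centered regular polygons. For any numbers $f_i$, exchanging $i$ and $j$ gives
\begin{align}
\av{fY}&=-\frac1{2N^2}\sum_{i\ne j}\frac{z_i+z_j}{z_{ij}}(f_i-f_j),\label{sym1}\\
\av{f\re Y}&=-\frac1{2N^2}\sum_{i\ne j}\frac{\sigma_i-\sigma_j}{s_{ij}}(f_i-f_j).\label{sym2}
\end{align}
For integers $l,\beta\ge0$,
\begin{equation}\label{Dmom}
\D\av{z^l\sigma^\beta}=l\av{z^l\sigma^\beta Y}+2\beta\av{z^l\sigma^\beta\re Y}.
\end{equation}
In particular, dividing $z_i^l-z_j^l$ by $z_{ij}$ in (\ref{sym1}),
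\begin{equation}\label{Dp}
\D p_l=-l\Big(1-\frac lN\Big)p_l-l\sum_{j=1}^{l-1}p_jp_{l-j}.
\end{equation}
So $X$ is tangent to the space $p_1=0$. Define
\[
q_{ij}=\frac{(\sigma_i-\sigma_j)^2}{s_{ij}},\qquad R=\frac1{N^2}\sum_{i\ne j}q_{ij},
\]
with $q_{ij}=0$ for coincident vessels. Note that $q_{ij}\le|z_i+z_j|^2$. From (\ref{split}) and (\ref{sym2})--(\ref{Dp}) we obtain the identity on which the paper rests:
\begin{equation}\label{DE0}
\D E_0=-\frac2{N^2}\sum_{i\ne j}(\sigma_i+\sigma_j-B)q_{ij}-4\Big(1-\frac2N\Big)|p_2|^2 .
\end{equation}
Its weights are precisely the quantities bounded below in (\ref{pair}).

For the higher terms, let $M_{\alpha\beta}=\av{z^\alpha\bar z^\beta}$. Then
\begin{equation}\label{binom}
F_n=\sum_{\alpha,\beta=0}^n(-1)^{\alpha+\beta}\binom n\alpha\binom n\beta M_{\alpha\beta}M_{n-\alpha,n-\beta}.
\end{equation}
Monomials of degree at most $2n$ have Lipschitz constant at most $C^n$ on $|\zeta|\le7$. Thus (\ref{sym1})--(\ref{Dmom}) imply
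\begin{equation}\label{crude}
|\D F_n|\le C^n\quad\text{if all }|z_i|\le7 .
\end{equation}

At an equilibrium with distinct points, $\D E=0$. Coincident vessels are handled as follows.

\begin{lemma}\label{lem:split}
A second-order equilibrium $z$ is the limit, as $\eta\downarrow0$, of centered configurations $z^\eta$ of distinct points with $q_{ij}(z^\eta)\to q_{ij}(z)$ and $\lim\D E(z^\eta)\ge0$.
\end{lemma}

\begin{IEEEproof}
In each group of coincident vessels choose distinct real numbers $\chi_i$ with sum zero. Let $\xi_i=\ii\chi_iz_i$ if $z_i\ne0$, let $\xi_i=\chi_i$ if $z_i=0$, and put $z^\eta=z+\eta\xi$. Within a group $q_{ij}(z^\eta)=O(\eta^2)$, and between groups $q_{ij}$ is continuous. Since $\xi$ sums to zero on each group,
\[
\nabla_iE(z^\eta)=\frac{4\eta}NH(z_i)\xi_i+o(\eta).
\]
Moreover, with $j$ running over the other members of the group of $i$,
\[
\eta X_i(z^\eta)\to\frac{2\ii z_i}N\sum_j\frac1{\chi_i-\chi_j}.
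\]
A group of $n$ vessels at $\zeta$ therefore contributes
$8N^{-2}\binom n2(\ii\zeta)\tp H(\zeta)(\ii\zeta)$
to the limit of $\D E=\sum_i\nabla_iE\cdot X_i$. This is zero for $n=1$ and nonnegative for $n\ge2$ by Lemma~\ref{lem:pair}.
\end{IEEEproof}

\subsection{Ring Formation under the Original Protocol}

Let $h=\lfloor N/2\rfloor$. It is known that a ring of order $h$ is a regular polygon \cite{hong}. We need a quantitative version on the annulus
\begin{equation}\label{annulus}
|\sigma_i-1|\le1/8\quad\text{for all }i .
\end{equation}
There $\sigma_i+\sigma_j-B\ge1/2$ and $s_{ij}\le9/2$. Since $\var=\frac1{2N^2}\sum_{i\ne j}q_{ij}s_{ij}$, this gives, for distinct points,
\begin{equation}\label{basic}
\var\le3R,\qquad \D E_0\le-R-\tfrac43|p_2|^2 .
\end{equation}

\begin{lemma}\label{lem:poly}
Under (\ref{annulus}) there is a centered regular polygon $\zeta$ of radius $\sqrt T$, suitably labeled, with
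\[
\max_i|z_i-\zeta_i|\le C^N\theta,\qquad \theta:=\sqrt{\var}+P_h .
\]
\end{lemma}

\begin{IEEEproof}
Let $u_i=z_i/|z_i|$. Then $|z_i-\sqrt Tu_i|\le\sqrt{N\var}$, and hence $|\sum_iu_i^l|\le C^N\theta$ for $1\le l\le h$. The elementary symmetric functions $c_l$ of the $u_i$ satisfy $|c_l|\le2^N$, so Newton's identities give $|c_l|\le C^N\theta$ for $1\le l\le h$. Also $|c_{N-l}|=|c_l|$, because $|u_i|=1$. Thus
\[
\prod_i(t-u_i)=t^N-\omega+\Gamma(t),\qquad|\omega|=1,
\]
where the moduli of the coefficients of $\Gamma$ have sum $\eta\le C^N\theta$.

The claim is immediate if $\eta=0$ or $4\eta>1/N$. Otherwise take the disjoint discs of radius $4\eta$ around the roots of $t^N=\omega$. On their boundaries $|\Gamma|\le(1+1/N)^N\eta<3\eta$. On the other hand $|t^N-\omega|\ge N\eta$ there, since $|(1+b)^N-1|\ge N|b|/4$ for $|b|\le1/N$. By Rouch\'e's theorem each disc contains exactly one $u_i$. Multiplying the roots by $\sqrt T$ gives $\zeta$.
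\end{IEEEproof}

The next lemma serves both cases. Put
\[
Q=\sum_{l=2}^{N-1}a_l|p_l|^2 .
\]

\begin{lemma}\label{lem:red}
In Case A or B, suppose that every second-order equilibrium is a ring of order $L$ with $|T-1|<1/8$ and $4\varepsilon T<1$. Suppose also that
\begin{equation}\label{key}
\D E\le-(R+Q)/2
\end{equation}
at all nearby centered configurations of distinct points. Then (P1)--(P3) hold.
\end{lemma}

\begin{IEEEproof}
If $N\le2m+3$, then $L\ge h$, and the rings in question are regular polygons by Lemma~\ref{lem:poly}. If $N\ge2m+4$, then $L=m+1$. On a circle with $4\varepsilon T<1$, both $W(s_{ij})$ and $s_{ij}W'(s_{ij})$ are then trigonometric polynomials of degree at most $L$ in the angle between $z_i$ and $z_j$. Their averages over a ring of order $L$ are their constant terms. In either event, these two averages are the same as for the regular polygon of the same radius.

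At an equilibrium $\sum_{i,j}s_{ij}W'(s_{ij})=0$, which is therefore (\ref{radius}). So all second-order equilibria have radius $\rho_o$. A global minimizer exists and is one of them, and all rings of order $L$ and radius $\rho_o$ share its energy. This proves (P1), and (P2) follows from Lemma~\ref{lem:conv}.

Let $N\le2m+3$ and let $z^*$ be a minimizing polygon. Near $z^*$, the centered regular polygons form the plane $\mathbb Cz^*$. Let $d(z)$ be the distance to it. Since $a_l>0$ for $2\le l\le h$, Lemma~\ref{lem:poly} and (\ref{basic}) give $R+Q\ge c_1d^2$ near $z^*$, while $\|X\|\le c_2d$. Here $c_1,c_2>0$ may depend on all parameters. By (\ref{key}), $\|\nabla E\|\ge c_1d/(2c_2)$, so the kernel of $\nabla^2E(z^*)$ on centered vectors lies in $\mathbb Cz^*$. It does not contain $z^*$, because
\[
\nabla^2E[z^*,z^*]=\frac8{N^2}\sum_{i<j}W''(s_{ij})s_{ij}^2>0 .
\]
The Hessian is thus positive definite across the circle of rotations of $z^*$. Hence $\vartheta=1/2$ is valid, and convergence is exponential.

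Let $N\ge2m+4$. On the circle of radius $\rho_o$, take a regular $(m+2)$-gon and a regular $(N-m-2)$-gon with a common vertex. Together they form a ring of order $m+1$, hence a minimizer, with two coincident vessels. A local minimizer near which the potential is analytic is a Lyapunov stable equilibrium of the gradient flow \cite{absil}. For $e=0$, all initial states close enough to this ring therefore have limits as close to it as we wish.
\end{IEEEproof}

\begin{theorem}\label{thm:one}
Let $m=1$, $N\ge3$ and $1<\lambda<4N/(3N-6)$. Then (P1)--(P3) hold with $L=2$ and
\[
\rho_o=\sqrt{\frac13\Big(\mu^2-\frac{\gamma_2}{N\gamma_1}\Big)} .
\]
In particular, the target is almost globally equally surrounded if and only if $N\le5$.
\end{theorem}

\begin{IEEEproof}
At a second-order equilibrium, Lemma~\ref{lem:split}, (\ref{DE0}) and (\ref{pair}) give
\begin{equation}\label{two}
0\le\lim_{\eta\downarrow0}\D E(z^\eta)\le-\Big(1-\frac2N\Big)\big(\var+4|p_2|^2\big).
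\end{equation}
So all $\sigma_i$ equal $T$, and $p_2=0$. By (\ref{pair}), $2T\ge B=3-2T$, so $T>0$. Now (\ref{g0}) gives $T=B$, that is, $T=1$. The radius is $\mu\sqrt\varepsilon$, and $4\varepsilon<1$ because $\lambda<4$. Finally (\ref{key}) follows from (\ref{basic}), as $Q=|p_2|^2/2$. Lemma~\ref{lem:red} applies.
\end{IEEEproof}

\subsection{Equal Surrounding by Larger Teams}

Consider Case B. The terms of $E$ that select the polygon among the rings become smaller than any power of $\varepsilon$ as $N$ grows. A perturbation argument for each fixed $N$ would therefore not give a common window of gains. We instead locate the second-order equilibria roughly, and then prove (\ref{key}) on the whole annulus.

\begin{lemma}\label{lem:loc}
In Case B, every second-order equilibrium has $\sigma_i=1+O(\sqrt\varepsilon)$ for all $i$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:size}, $|z_i|\le6$. So the $q_{ij}$ are bounded, and (\ref{crude}) gives $\D(E-E_0)(z^\eta)=O(\varepsilon)$. Hence (\ref{two}) holds with $C\varepsilon$ added on the right, and $\var+|p_2|^2=O(\varepsilon)$. It follows that $\av{\sigma z}=\av{(\sigma-T)z}=O(\sqrt\varepsilon)$, and by (\ref{g0}),
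\begin{equation}\label{near}
(\sigma_i-B)z_i=O(\sqrt\varepsilon)\quad\text{for all }i .
\end{equation}
Averaging (\ref{pair}) over $i\ne j$ gives $2T\ge B-C\varepsilon$, so $T\ge1/2$. Choose $j$ with $\sigma_j\ge1/2$. Then $\sigma_j=B+O(\sqrt\varepsilon)$, and (\ref{pair}) gives $4\sigma_i\ge s_{ij}/3-C\sqrt\varepsilon$ for $i\ne j$. This excludes $|z_i|\le0.1$, for which $4\sigma_i\le0.04$ and $s_{ij}/3\ge0.12$. By (\ref{near}), all $\sigma_i$ equal $B+O(\sqrt\varepsilon)$. Since $B=3-2T$, the claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
In Case B, (\ref{key}) holds at every centered configuration of distinct points that satisfies (\ref{annulus}).
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: reduction to the moments $p_l$.} Let $0\le\beta\le\alpha\le n$ and $l=\alpha-\beta$, so that $M_{\alpha\beta}=\av{z^l\sigma^\beta}$. If $l=0$, (\ref{sym2}) and (\ref{Dmom}) give $\D M_{\alpha\alpha}=O(C^nR)$. If $l\ge1$, put $f=z^l(\sigma^\beta-T^\beta)$. Then
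\[
\D M_{\alpha\beta}-T^\beta\D p_l=l\av{fY}+2\beta\av{z^l\sigma^\beta\re Y},
\]
\[
|f_i-f_j|\le C^n|z_{ij}|\big(|\sigma_i-T|+\sqrt{q_{ij}}\big).
\]
In (\ref{sym2}) applied to $z^l\sigma^\beta$, each summand has modulus at most $C^n\sqrt{q_{ij}}$. Thus (\ref{sym1}), the Cauchy--Schwarz inequality and (\ref{basic}) yield
\begin{align*}
M_{\alpha\beta}&=T^\beta p_l+O(C^n\sqrt R),\\
\D M_{\alpha\beta}&=T^\beta\D p_l+O(C^n\sqrt R).
\end{align*}
By (\ref{Dp}), $|\D p_l|\le C^nP_n$. Now differentiate (\ref{binom}), using $M_{\beta\alpha}=\overline{M_{\alpha\beta}}$ and $\sum_{\alpha-\beta=l}\binom n\alpha\binom n\beta=\binom{2n}{n+l}$. The result is
\begin{multline}\label{DF}
\D F_n=2\sum_{l=2}^n(-1)^l\binom{2n}{n+l}T^{n-l}\,\D|p_l|^2\\
+O\big(C^n(R+\sqrt R\,P_n)\big).
\end{multline}

\emph{Step 2: the terms $3\le n<N$.} For these $n$, $a_nP_n^2\le Q$, since the $a_l$ are nonincreasing. The errors in (\ref{DF}) contribute to $\D E$ at most
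\[
\sum_{n\ge3}C^n\big(a_nR+\sqrt{a_nRQ}\big)\le C\sqrt\varepsilon\,(R+Q).
\]
The main terms contribute $2\sum_{l=2}^{N-1}b_l\,\D|p_l|^2$, where
\[
b_l=\sum_{n=\max\{l,3\}}^{N-1}(-T)^{n-l}\binom{2n}{n+l}a_n .
\]
This sum alternates. By (\ref{ratio}), the ratio of the moduli of consecutive nonzero terms is at most
\[
\frac{\varepsilon T}{n+1}\cdot\frac{(2n+2)(2n+1)}{(n+1)^2-l^2}\le2\varepsilon T\le\frac12 .
\]
So $b_2=O(\varepsilon)$, and $a_l/2\le b_l\le a_l$ for $l\ge3$. The term $l=2$ is $O(\varepsilon)Q$. For $3\le l<N$ we have $2l(1-l/N)\ge1$, and (\ref{Dp}) gives
\[
\D|p_l|^2\le-|p_l|^2+C^l|p_l|P_{\lfloor l/2\rfloor}.
\]
For $2\le j\le l/2$, (\ref{ratio}) gives $a_l\le\varepsilon^{l/2}a_j$. Hence $a_l|p_l|P_{\lfloor l/2\rfloor}\le\varepsilon^{l/4}Q$, and $\sum_{l\ge3}C^l\varepsilon^{l/4}=O(\sqrt\varepsilon)$. Together with (\ref{basic}),
\begin{equation}\label{low}
\D E_0+\sum_{n=3}^{N-1}(-1)^na_n\D F_n\le-(1-C\sqrt\varepsilon)(R+Q).
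\end{equation}

\emph{Step 3: the terms $n\ge N$.} Here (\ref{DF}) is too weak, since $p_N\ne0$ on a regular polygon. Take $\zeta$ from Lemma~\ref{lem:poly} and let $d=\max_i|z_i-\zeta_i|$. We claim that
\begin{equation}\label{high}
|\D F_n|\le C^nN^3d^2 .
\end{equation}
For $d>1/N$ this follows from (\ref{crude}). Let $d\le1/N$. For $i\ne j$ we have $|\zeta_{ij}|\ge3/N$, so $|z_{ij}|\ge1/N$. As $Y(\zeta)=0$, this gives $|X_i(z)|\le CN^2d$. By symmetry, $\nabla_iF_n(\zeta)=\kappa_n\zeta_i/|\zeta_i|^2$, with $\kappa_n$ real, independent of $i$, and $|\kappa_n|\le C^n$. Therefore
\[
\nabla_iF_n(z)=\kappa_nz_i/\sigma_i+O(C^nd).
\]
The first term contributes nothing to $\D F_n$, because $\sum_iX_i\cdot z_i/\sigma_i=\sum_i\re Y_i=0$. This proves (\ref{high}).

Since $N\le n$, Lemma~\ref{lem:poly} and (\ref{basic}) turn (\ref{high}) into $|\D F_n|\le C^n(R+P_h^2)$. Since $h\le n/2$, we also have $a_nP_h^2\le\varepsilon^{n/2}Q$. Consequently
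\[
\sum_{n\ge N}a_n|\D F_n|\le\sum_{n\ge3}C^n(a_nR+\varepsilon^{n/2}Q)\le C\varepsilon(R+Q).
\]
Adding this to (\ref{low}) proves (\ref{key}) for $\varepsilon$ below an absolute constant.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\lambda_0>1$ such that (P1)--(P3) hold for all $m\in\{1,2,\dots,\infty\}$, all $N\ge3$ and all $1<\lambda<\lambda_0$. In this range the target is almost globally equally surrounded if and only if $N\le2m+3$. With the Gaussian gain this is so for every $N\ge3$.
\end{theorem}

\begin{IEEEproof}
Let $z$ be a second-order equilibrium. For $\lambda_0$ close enough to $1$, Lemma~\ref{lem:loc} gives $|\sigma_i-1|<1/8$ and $4\varepsilon T<1$. Apply Lemma~\ref{lem:key} and (\ref{basic}) to the configurations $z^\eta$ of Lemma~\ref{lem:split}. In the limit,
\[
0\le-\tfrac12\big(\tfrac13\var+Q\big).
\]
So all $\sigma_i$ are equal, and $p_l=0$ whenever $2\le l<N$ and $a_l>0$. Thus $z$ is a ring of order $L$, and Lemma~\ref{lem:red} applies.
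\end{IEEEproof}

\begin{remark}\label{rem:gp}
The swarm of \cite{gazi} is
\[
\dot x_i=-\sum_j\big(a-b\exp(-|x_{ij}|^2/c)\big)x_{ij},\qquad a,b,c>0 .
\]
Its shape obeys (\ref{grad}) with $m=\infty$, $\mu^2=c$ and $\lambda=b/a$. In the plane, for $1<b/a<\lambda_0$ and any $N\ge3$, almost every trajectory of this swarm therefore converges to a regular $N$-gon. Up to rigid motion and labeling, this polygon is the only local minimizer of its energy.
\end{remark}

\section{Trajectory Regulation}\label{sec:reg}

The almost-everywhere statement in (P2) concerns an error that is a given function of time. The error of the lower level controller in \cite{liu} depends on the state, and we make no such claim for it. We use instead the known device of steering a point ahead of the vessel \cite{pal}. Fix $\ell>0$ and let
\[
x_i=y_i+\ell[\cos\psi_i,\sin\psi_i]\tp,\qquad\nu_i=v_i+\ell r_i .
\]
By (\ref{vessel}), $\dot x_i=S(\psi_i)[w_i,\nu_i]\tp$ and $\ddot x_i=S(\psi_i)(\Xi_i+\Lambda\tau_i)$, where $\Lambda=\operatorname{diag}(k_3,\ell k_5)$ and
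\[
\Xi_i=\begin{bmatrix}k_1w_i+k_2v_ir_i-r_i\nu_i\\ k_6v_i+(k_7+1)w_ir_i+\ell k_4r_i\end{bmatrix}.
\]
For $m\ge2$, the derivative $\dot u_i^r$ of (\ref{law}) is a locally Lipschitz function of the positions and velocities.

\begin{theorem}
Let $2\le m\le\infty$, $3\le N\le2m+3$, $1<\lambda<\lambda_0$ and $\kappa>0$. Apply to (\ref{vessel}) the input
\[
\tau_i=\Lambda^{-1}\Big(S(\psi_i)\tp\big[\dot u_i^r-\kappa(\dot x_i-u_i^r)\big]-\Xi_i\Big).
\]
Then every solution exists for all $t\ge0$ and $w_i,v_i,r_i\to0$. For almost every initial state, the points $x_i$ converge exponentially to a regular $N$-gon with center $x_o$ and radius $\rho_o$.
\end{theorem}

\begin{IEEEproof}
The error $e_i=\dot x_i-u_i^r$ obeys $\dot e_i=-\kappa e_i$, and $(x,e,\psi,v)$ is a global $C^1$ change of coordinates. For each fixed $e(0)$, Theorem~\ref{thm:main} applies to $x$. Fubini's theorem gives the last claim, once solutions are known to exist globally.

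For every initial state, the subsystem $(x,e)$ converges to an equilibrium, so $\dot x_i\to0$ and $w_i,\nu_i\to0$. The sway satisfies the linear equation
\[
\dot v_i=(k_6-k_7w_i/\ell)v_i+k_7w_i\nu_i/\ell .
\]
Since $k_6<0$, $v_i$ exists for all time and tends to zero. So does $r_i=(\nu_i-v_i)/\ell$, and $\psi_i$ is its integral.
\end{IEEEproof}

\section{Examples}

The following examples are analytic; no experiments are reported.

First take the original protocol with $\mu=30$~m and $\lambda=3/2$. Theorem~\ref{thm:one} applies for $3\le N\le17$ and gives $\rho_o=10$~m, the radius prescribed in the lake experiment of \cite{liu}. In model (\ref{kin}), three, four or five vessels almost always end evenly spaced on this circle. Six vessels can end arbitrarily close to three coincident pairs.

Next, the gains need not depend on $N$. Take $m=\infty$ and replace the last term of (\ref{law}) by $\gamma_0(x_o-x_i)-a\sum_jx_{ij}$ with $a,\gamma_0>0$. The centroid still tends to $x_o$, and the shape obeys (\ref{grad}) with $\lambda=\gamma_1\mu^2/(a+\gamma_0/N)$. If
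\[
a+\gamma_0/3<\gamma_1\mu^2<\lambda_0a,
\]
this one controller equally surrounds the target almost globally for every $N\ge3$.

Finally, some upper bound on $\lambda$ is necessary in Theorem~\ref{thm:main}. Take $m=\infty$, choose $\lambda$ so that $\rho_o=5\mu$ solves (\ref{radius}), and put $s_j=25d_j^2$. Then $N/\lambda=\sum_js_j\exp(-s_j)/50$. By (\ref{hess}), the second derivative of $E$ for a radial displacement of one vertex of the polygon is a positive multiple of
\[
\frac{N-1}\lambda+\sum_{j=1}^{N-1}\Big(\frac{s_j^2}{50}-1\Big)\exp(-s_j)
\le\frac N{50}-\frac2{\mathrm e}\Big\lfloor\frac N{10\pi}\Big\rfloor .
\]
Here we used $(s+s^2)\exp(-s)\le1$ and counted indices with $s_j\le1$. The bound is negative for large $N$, so the polygon is then unstable.

\section{Conclusions}

For a stationary target and gains just above the collapse threshold, attraction and repulsion have been shown to produce a circle that the controller never specifies. A repulsion gain of degree $m$ in the squared distance spaces up to $2m+3$ vessels evenly from almost every initial state, and no more. The Gaussian gain spaces any number. In this range all vessels end within interaction distance of one another, and neither the convergence rate nor the transient clearance has been bounded uniformly. The largest window of gains, and the treatment of repulsions that enforce a safety distance, remain open.

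\end{document}
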